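# When Strong IP Formulations Need Coefficients as Large as Those of the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\frac1\lambda$-relaxation of $X\subseteq\{0,1\}^n$ is a linear system that agrees with $\operatorname{conv}(X)$ on the lattice $\frac1\lambda\mathbb Z^n$. Hojny bounded the coefficient ratios of such systems from below under six conditions on the facets, and found sets that need ratios $2^{\Omega(n)}$. We prove lower bounds for every full-dimensional $X$. If $\lambda\ge n-1$, relaxations with integral coefficients need coefficients as large as those of the facets. If $\lambda\ge(\frac12+\varepsilon)n$, they need a fixed power of this size, up to a polynomial factor. Both thresholds are asymptotically best possible. For real coefficients, we show that the worst-case ratio is $n^{n/2}2^{-\Theta(n)}$ for every $\lambda\ge2$, already for knapsack sets.

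## 1. Introduction

Every set $X\subseteq\{0,1\}^n$ has an integer programming formulation with coefficients in $\{0,\pm1\}$, but this formulation can be weak. The facet description of $\operatorname{conv}(X)$ is as strong as possible, but its coefficients can reach $n^{n/2}2^{-\Theta(n)}$, see [1, 11]. Hojny [8] interpolated between these extremes by $\frac1\lambda$-relaxations, which have to cut off only the points of $\frac1\lambda\mathbb Z^n$ outside $\operatorname{conv}(X)$. One would like a moderate value of $\lambda$ to give a strong formulation with much smaller coefficients than the facets have.

The main theorem of [8], Theorem 6, bounds from below the *$\rho$-value* of a formulation, that is, the largest ratio of two non-zero coefficients in one inequality. It requires a lattice point and two coordinates that meet six conditions involving all facets. This theorem and a variant of it yield particular sets that need $\rho$-value $\Omega(2^{n/2})$ for $\lambda=2$ and $\Omega(3^{n/3})$ for $\lambda=3$. Hojny asks for bounds with weaker prerequisites, and for bounds that do not refer to facets. We consider two questions. (Q1) From which $\lambda$ on do large facet coefficients force large coefficients in $\frac1\lambda$-relaxations, without further conditions on the facets? (Q2) How large is the necessary $\rho$-value in the worst case?

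Section 2 treats (Q1). Let $X$ be full-dimensional. Write $W_\infty$ for the largest absolute entry of a primitive integral facet normal, and $W_\lambda$ for the smallest coefficient bound that an integral $\frac1\lambda$-relaxation can meet. For fixed $\varepsilon>0$, we obtain the following picture.

| Range of $\lambda$ | Result |
|---|---|
| $\lambda\ge n-1$ | $W_\lambda=W_\infty$ for every $X$; this can fail at $\lambda=n-O(\log n)$ |
| $\frac23n\le\lambda\le(1-\varepsilon)n$ | $W_\lambda\ge W_\infty^{1/2}/(3n)^3$ for every $X$; the exponent $\frac12$ is optimal |
| $\lambda\ge(\frac12+\varepsilon)n$ | $W_\lambda\ge W_\infty^{1/r}/(3n)^3$ for every $X$, with $r$ depending only on $\varepsilon$ |
| $\lambda\le(\frac12-\varepsilon)n$ | some $X$ has $W_\lambda\le8n^5$ and $W_\infty=2^{\Omega(n)}$ |

For real coefficients, we show that each coefficient ratio of each facet reappears in every $\frac1\lambda$-relaxation with $\lambda\geq n$, up to a factor $1-1/((\lambda-n+1)\kappa)$. Here $\kappa>0$ measures a chord of the facet. The tool is an exact criterion that does not refer to facets and also recovers Hojny's bound on the $\rho$-value.

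Section 3 answers (Q2). For every $\lambda\ge2$, the worst-case $\rho$-value is $n^{n/2}2^{-\Theta(n)}$, and it is $n^{n/2}2^{-(1+o(1))n}$ for infinitely many $n$. The lower bounds hold for knapsack sets. Moreover, for each $2\le\lambda\le\frac12\ln n$, there is a set that needs $\rho$-value $n^{n/2}2^{-O(n)}$ at $\lambda$, although coefficients in $\{0,\pm1\}$ suffice at $\lambda-1$. These results use the ill-conditioned matrices of Alon and Vũ [1], which build on Håstad's threshold functions with large weights [7].

Related work studies the number of inequalities in integer formulations [10], its trade-off with the size of coefficients [9], and the distance between disjoint lattice polytopes [5]. Our lower bounds allow any number of inequalities. As in [8], auxiliary variables are not allowed.

## 2. Lower Bounds on Coefficients for All Full-Dimensional Sets

We write $[n]=\{1,\dots,n\}$, denote the unit vectors by $e_i$, and assume $n\ge2$.

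**Definition 1.** Let $P\subseteq\mathbb R^n$ be a non-empty integral polytope and let $\lambda\in\mathbb Z_{>0}$. A finite system $Cx\le d$ is a *$\frac1\lambda$-relaxation* of $P$ if it is valid for $P$ and every $y\in\mathbb Z^n\setminus\lambda P$ violates $Cy\le\lambda d$. It is *integral* if $C$ is integral. We denote by $\rho_\lambda(P)$ the infimum of the $\rho$-values of all $\frac1\lambda$-relaxations, and by $W_\lambda(P)$ the minimum of $\max_{k,i}|C_{ki}|$ over the integral ones.

For non-empty $X\subseteq\{0,1\}^n$, all notions refer to $P=\operatorname{conv}(X)$. Box constraints can be added without changing either measure, so this agrees with [8]. Clearly $\rho_\lambda\le W_\lambda$, and $W_\lambda\le W_\infty$ if $P$ is full-dimensional. We may lower each right-hand side until its inequality supports $P$. For integral relaxations we always do so, which makes $d$ integral.

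**Lemma 2.** *Every $\frac1{\lambda+1}$-relaxation is a $\frac1\lambda$-relaxation. In particular, $\rho_\lambda$ and $W_\lambda$ are non-decreasing in $\lambda$.*

*Proof.* Let $y\in\mathbb Z^n\setminus\lambda P$. Choose $a$ with $a^\top y>\lambda\max_{x\in P}a^\top x$ and a vertex $v$ attaining this maximum. Then $y+v\notin(\lambda+1)P$, so some inequality $c^\top x\le\delta$ of the relaxation has $c^\top(y+v)>(\lambda+1)\delta$. Since $c^\top v\le\delta$, we get $c^\top y>\lambda\delta$. ∎

### 2.1. A Criterion Without Facets

The following form of Farkas' lemma describes which strict linear conditions are forced on the coefficients of a cut.

**Lemma 3.** *Let $Q\subseteq\mathbb R^n$ be a non-empty polyhedron, $y\notin Q$, and $w\in\mathbb R^n$. All inequalities $c^\top x\le\delta$ that are valid for $Q$ and cut off $y$ satisfy $c^\top w<0$ if and only if $y+tw\in Q$ for some $t>0$.*

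*Proof.* If $y+tw\in Q$, then $c^\top(y+tw)\le\delta<c^\top y$. Otherwise, $Q$ and $y+\mathbb R_+w$ are disjoint polyhedra. An inequality that is valid for $Q$ and violated on the whole ray cuts off $y$ and has $c^\top w\ge0$. ∎

Thus, for $R>0$, every cut has $c_i>Rc_j>0$ exactly if the rays from $y$ in the directions $-e_j$ and $Re_j-e_i$ both meet $Q$.

**Remark 4.** This recovers the bound on the $\rho$-value in [8, Theorem 6]. Let $\bar Ax\le\bar b$ be the facet inequalities violated by $y$, and let $\bar s=\bar Ay-\bar b$. We use the normalization from the proof of that theorem, in which $\bar A$ is integral with positive columns $i$ and $j$. Its conditions then guarantee the following:

- All non-trivial facet inequalities have non-negative coefficients at $i$ and $j$.
- Those that hold at $y$ also hold at $y+e_j$.
- The variable bounds allow us to decrease $y_i$ by $1$, to increase $y_j$ by $1$, and to decrease $y_j$ by $\max_k\bar s_k$.

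Put $R=\min_k\bar A_{ki}/(\bar A_{kj}+\bar s_k)$. If $R\ge1$, both $y-(\max_k\bar s_k)e_j$ and $y+e_j-e_i/R$ satisfy all facet inequalities. Hence $c_i/c_j>R$ for every cut. The bound in [8] is the smaller number $\min_k(\bar A_{ki}-\bar s_k)/\max_k(\bar A_{kj}+\bar s_k)$. If $R<1$, that bound does not restrict the $\rho$-value.

**Example 5.** Join all nodes of a cycle $Z$ of length $2k+1$ to all nodes of a clique, and let $P$ be the stable set polytope of this graph. Then $\rho_2(P)=1$ by [8, Example 3]. Let $u$ be a clique node and let $y=\mathbf 1_Z+e_u$. The valid inequality $\sum_{j\in Z}x_j+kx_u\le k$ shows $y\notin3P$. For $j\in Z$, the point $y-e_j$ is a sum of three stable sets. Averaging the maximum stable sets of the cycle gives $y+\frac{k-1}{2k+1}\mathbf 1_Z-e_u\in3P$. By Lemma 3, every cut has $c_j>0$ on $Z$ and $c_u>(k-1)\min_{j\in Z}c_j$. Thus $\rho_3(P)\ge k-1$.

### 2.2. Dilations by at Least $n-1$

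To treat arbitrary polytopes, we need lattice points close to a given facet. They are supplied by the known fact that a $d$-dimensional lattice polytope has covering radius at most $d$, see [4]. We include the short argument.

**Lemma 6.** *Let $F$ be a facet of a full-dimensional integral polytope in $\mathbb R^n$, with primitive normal $a$. If $\lambda\ge n-1$ is an integer and $u\in\mathbb R^n$ satisfies $a^\top u\in\mathbb Z$, then $\lambda F+u$ contains an integer point.*

*Proof.* Choose $z\in\mathbb Z^n$ with $a^\top z=a^\top u$ and affinely independent vertices $v_0,\dots,v_{n-1}$ of $F$. Write $z-u=\sum_{k=1}^{n-1}\alpha_k(v_k-v_0)$. With $\{\cdot\}$ denoting the fractional part, the point $u+\lambda v_0+\sum_k\{\alpha_k\}(v_k-v_0)$ is integral. It lies in $\lambda F+u$ because $\sum_k\{\alpha_k\}\le\lambda$. ∎

**Theorem 7.** *Let $P\subseteq\mathbb R^n$ be a full-dimensional integral polytope, and let $Cx\le d$ be a $\frac1\lambda$-relaxation of $P$ with $\lambda\ge n-1$. Let $a^\top x\le b$ define a facet $F$, where $a$ is primitive.*

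1. *If $C$ is integral, then $a$ lies in the convex hull of the origin and the rows of $C$.*
2. *Let $i\ne j$ with $a_i,a_j\ne0$, and let $w=e_j/a_j-e_i/a_i$. Let $\kappa>0$ be the largest number such that $p,p+\kappa w\in F$ for some $p$. If $\tau:=(\lambda-n+1)\kappa>1$, then some row $c$ of $C$ satisfies $c_j\ne0$ and*
$$\frac{|c_i|}{|c_j|}>\Bigl(1-\frac1\tau\Bigr)\frac{|a_i|}{|a_j|}.$$

Note that $\kappa$ is indeed positive, since $a^\top w=0$ and $F$ has dimension $n-1$.

*Proof.* For the first part, let $u\in\mathbb R^n$ with $a^\top u=1$. Lemma 6 gives an integer point $y\in\lambda F+u$, and $a^\top y=\lambda b+1$. By integrality, some inequality $c^\top x\le\delta$ of the relaxation has $c^\top y\ge\lambda\delta+1$. As $c^\top(y-u)\le\lambda\delta$, we obtain $c^\top u\ge1$. Scaling $u$ shows that
$$a^\top u\le\max\bigl\{0,\ \max_k (Cu)_k\bigr\}\qquad\text{for all }u\in\mathbb R^n.$$
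Hence no hyperplane separates $a$ from the convex hull of the origin and the rows.

For the second part, apply Lemma 6 with dilation factor $n-1$ and $u=(\lambda-n+1)p+e_j/a_j$. This gives an integer point $y\in(n-1)F+u$ with $a^\top y=\lambda b+1$. Both $y-e_j/a_j$ and $y-e_j/a_j+\tau w$ lie in $\lambda F$. By Lemma 3, a row $c$ that cuts off $y$ satisfies
$$\frac{c_j}{a_j}>0\qquad\text{and}\qquad\tau\,\frac{c_i}{a_i}>(\tau-1)\frac{c_j}{a_j}.\qquad∎$$

The first part implies that, in every norm, some row is at least as long as $a$. For the maximum norm, this determines $W_\lambda$.

**Corollary 8.** *If $X\subseteq\{0,1\}^n$ is full-dimensional and $\lambda\ge n-1$, then $W_\lambda(X)=W_\infty(X)$.*

### 2.3. Dilations by More Than $n/2$

The proof of Lemma 6 allows each fractional part to be close to $1$. We now move further away from the facet in order to bring their average close to $\frac12$. For $r\in\mathbb Z_{>0}$, let
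$$\gamma_r=\frac{2^{r-1}}{2^r-1}=\frac12+\frac1{2(2^r-1)}.$$
Thus $\gamma_2=\frac23$, $\gamma_3=\frac47$, and $\gamma_r\to\frac12$.

**Theorem 9.** *If $X\subseteq\{0,1\}^n$ is full-dimensional and $\lambda\ge\gamma_rn$, then*
$$W_\lambda(X)\ge\frac{W_\infty(X)^{1/r}}{(3n)^3}.$$

Every integer $\lambda>n/2$ is covered by $r=\lceil\log_2(n+1)\rceil$. For such $\lambda$, polynomially bounded integral coefficients are therefore possible only if $W_\infty(X)\le n^{O(\log n)}$. The proof rests on an averaging argument over $r$ scales.

**Lemma 10.** *Let $M\ge6n$ be an integer, and let $f(x)$ be the number in $[-\frac1M,1-\frac1M)$ that is congruent to $x$ modulo $1$. For all $\alpha_1,\dots,\alpha_n\in\mathbb R$, there is an integer $k$ with*
$$1\le k\le36n^2(6nM)^{r-1}\qquad\text{and}\qquad\sum_{i=1}^nf(k\alpha_i)<\gamma_rn+1.$$

*Proof.* Put $\eta=1/M$, $D=6n$, and $N_t=D^2(DM)^{t-1}$. Draw $t\in[r]$ with probability $\pi_t=2^{t-1}/(2^r-1)$, and then draw $k$ uniformly from $[N_t]$. It suffices to show
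$$\mathbb E f(k\alpha)<\gamma_r+6/D\qquad\text{for every }\alpha\in\mathbb R.\tag{1}$$

Let $\psi(x)=\{x\}-\frac12$, so that $f(x)=\frac12-\eta+\psi(x+\eta)$. By Dirichlet's approximation theorem, $\alpha=p/q+\delta$ with coprime integers $p,q$, where $1\le q\le D$ and $|\delta|\le1/(qD)$. We first claim that, for integers $N\ge D^2$,
$$\frac1N\sum_{k=1}^N\psi(k\alpha+\eta)\le I(N)+\frac4D,\qquad\text{where}\quad I(N)=\frac1{qN}\int_0^N\psi\bigl(q(\eta+\delta x)\bigr)\,dx.\tag{2}$$

For $s\in[q]$, let $h_s(x)=\psi(sp/q+\eta+\delta x)$. Then $\psi(k\alpha+\eta)=h_s(k)$ whenever $k\equiv s\pmod q$. The total variation of $h_s$ on $[0,N]$ is at most $2N|\delta|+1$. Split $(0,N]$ into half-open intervals of length $q$ and a shorter remainder. Each full interval contains exactly one integer $k\equiv s$, and $h_s(k)$ differs from the mean of $h_s$ on that interval by at most the variation there. The remainder contains at most one such integer, and $|h_s|\le\frac12$. Therefore
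$$\Bigl|\sum_{k\in[N],\ k\equiv s}h_s(k)-\frac1q\int_0^Nh_s(x)\,dx\Bigr|\le2N|\delta|+2.$$
Hermite's identity gives $\sum_{s\in[q]}h_s(x)=\psi(q(\eta+\delta x))$. Summing over $s$ and dividing by $N$ leaves an error of at most $2q|\delta|+2q/N\le4/D$. This proves (2).

Next, we have three estimates for $I(N)$.

- If $N|\delta|\le\eta$, the argument of $\psi$ stays in $[0,2q\eta]$. Since $\psi(x)\le x-\frac12$ for $x\ge0$, we get $I(N)\le-\frac1{2q}+\frac2D$.
- For every $N$, we have $I(N)\le\frac1{2q}$.
- If $N|\delta|>D$, then $I(N)\le\frac1D$, because the integral of $\psi$ over any interval has absolute value at most $\frac18$.

Let $t_0$ be the first index with $N_{t_0}|\delta|>\eta$. We apply the three estimates to $t<t_0$, $t=t_0$, and $t>t_0$, respectively. As $\pi_{t_0}-\sum_{t<t_0}\pi_t=1/(2^r-1)$, they yield
$$\sum_{t=1}^r\pi_tI(N_t)\le\frac1{2q(2^r-1)}+\frac2D.$$
If $t_0$ does not exist, the first estimate alone gives this inequality. Together with (2), we obtain (1). ∎

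*Proof of Theorem 9.* Write $W=W_\lambda(X)$ and fix an integral relaxation attaining this value. Let $a^\top x\le b$ define a facet, with $a$ primitive and $|a_j|=W_\infty(X)$. Choose affinely independent vertices $v_1,\dots,v_n$ of this facet and $z\in\mathbb Z^n$ with $a^\top z=1$. Then
$$z-e_j/a_j=\sum_{i=1}^n\alpha_iv_i\qquad\text{for some $\alpha$ with}\quad\sum_{i=1}^n\alpha_i=0.$$

Apply Lemma 10 with $M=3n^2W$, and put $\beta_i=f(k\alpha_i)$. The sum of the $\beta_i$ is an integer smaller than $\gamma_rn+1$, and hence at most $\lambda$. Increase $\beta_1$ by a non-negative integer so that the sum equals $\lambda$. The point
$$y=\frac k{a_j}e_j+\sum_i\beta_iv_i=kz+\sum_i(\beta_i-k\alpha_i)v_i$$
is integral, and $a^\top y=\lambda b+k>\lambda b$. Thus some inequality $c^\top x\le\delta$ of the relaxation has $c^\top y\ge\lambda\delta+1$.

This inequality supports $\operatorname{conv}(X)$, so $0\le\delta-c^\top v_i\le nW$. Using $\beta_i\ge-1/M$, we find
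$$1\le c^\top y-\lambda\delta=k\frac{c_j}{a_j}-\sum_i\beta_i(\delta-c^\top v_i)\le\frac{kW}{W_\infty(X)}+\frac13.$$
Consequently, $W_\infty(X)\le\frac32kW\le54n^2W(18n^3W)^{r-1}\le(27n^3W)^r$. ∎

### 2.4. Tightness of Both Thresholds

**Theorem 11.** *Let $\lambda\ge1$ and $L\ge2$ be integers.*

1. *If $2\lambda+5L\le n$, some full-dimensional $X\subseteq\{0,1\}^n$ has $W_\infty(X)\ge2^{L-1}$ and $W_\lambda(X)\le8n^5$.*
2. *If $\lambda+6L+4\le n$, some full-dimensional $X\subseteq\{0,1\}^n$ has $W_\infty(X)\ge2^{2L-1}$ and $W_\lambda(X)\le4n^52^L$.*

Take $L$ proportional to $\varepsilon n$. The first part then rules out any polynomial bound on $W_\infty$ in terms of $n$ and $W_\lambda$ for $\lambda\le(\frac12-\varepsilon)n$. The second part rules out any exponent larger than $\frac12$ in Theorem 9 for $\lambda\le(1-\varepsilon)n$. With $L=\lceil5\log_2n\rceil+4$, it also gives $W_\lambda<W_\infty$ at $\lambda=n-O(\log n)$.

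Both examples are simplices. We analyze their barycentric coordinates modulo $1$, a standard technique for lattice simplices, see [3]. Pairs of coordinates with opposite fractional parts, as in our first example, also occur in the simplices of [2].

Let $X$ consist of the origin and the columns of an invertible matrix $V\in\{0,1\}^{n\times n}$, and let $P=\operatorname{conv}(X)$. The *weights* of $x\in\mathbb R^n$ are the entries of $\beta=V^{-1}x$ together with $\beta_0=\lambda-\mathbf 1^\top\beta$. They sum to $\lambda$, and $x\in\lambda P$ if and only if all of them are non-negative. We call $x\in\mathbb Z^n$ *$\eta$-critical* if its smallest weight lies in $(-\eta,0)$.

**Lemma 12.** *Let $\lambda\le n$ and $0<\eta\le1$. If the entries of $V^{-1}$ have absolute value at most $n$ and there is no $\eta$-critical point, then $W_\lambda(X)\le2n^4/\eta$.*

*Proof.* Let $y\in\{0,\dots,\lambda\}^n\setminus\lambda P$. Some weight of $y$ is at most $-\eta$. Hence $g^\top(y-x)\ge\eta$ for all $x\in\lambda P$, where $g$ is the negative of a row of $V^{-1}$ or the sum of all rows. In either case, $\|g\|_\infty\le n^2$. Round $(n^2/\eta)g$ to a nearest integer vector $c$. Then $\|c\|_\infty\le2n^4/\eta$ and
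$$c^\top(y-x)\ge n^2-\tfrac12\|y-x\|_1>0\qquad\text{for all }x\in\lambda P.$$
The supporting inequalities with these normals, together with the box constraints, form a $\frac1\lambda$-relaxation. ∎

*Proof of Theorem 11.* We specify $V$ through the equations $x=V\beta$. Both constructions begin with a block of $3K$ equations, for some $K\ge2$:
$$x_{l,t}=S_{l-1}+\sum_{t'\in[3]\setminus\{t\}}\beta_{l,t'}\quad(l\in[K],\ t\in[3]),\qquad\text{where }S_l=\sum_{k=1}^l\beta_{k,1}.$$
With $\xi_l=x_{l,2}+x_{l,3}-x_{l,1}$, the unique solution is given by
$$\beta_{l,1}=\frac{\xi_l-S_{l-1}}2,\qquad\beta_{l,t}=\beta_{l,1}+x_{l,1}-x_{l,t},\qquad S_l=\frac{\xi_l+S_{l-1}}2=\sum_{k=1}^l2^{k-l-1}\xi_k.$$
As linear forms in $x$, all $\beta_{l,t}$ and $S_l$ have coefficients of absolute value at most $\frac12$. Each further equation will introduce one new coordinate and one new weight, so $V$ stays invertible and these formulas remain true. The facet inequality $\beta_{K,1}\ge0$ has coefficients of absolute values $\frac12$ and $2^{-K}$. Thus $W_\infty(X)\ge2^{K-1}$.

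For integral $x$, put $\theta_l=-S_l$. The formulas above give, with congruences taken modulo $1$,
$$\theta_l\in2^{-l}\mathbb Z,\qquad\beta_{l,t}\equiv\theta_l,\qquad\theta_l\equiv2^{m-l}\theta_m\quad(l\le m).\tag{3}$$

*Part 1.* Let $K=L$, $h=\lfloor(n-3L)/2\rfloor\ge\lambda+L$, and $\eta=1/(4n)$. For $s\in[h]$, choose $T_s\subseteq[L]$ with $L\in T_s$, and add the equations
$$x_s=\beta_s+\sum_{l\in T_s}\beta_{l,1},\qquad x'_s=\beta'_s+\beta_s.$$
If $n-3L$ is odd, add one more coordinate equal to its own weight. The entries of $V^{-1}$ are at most $n$ in absolute value. For integral $x$, (3) gives $\beta'_s\equiv-\beta_s\equiv m_s\theta_L$, where $m_s=\sum_{l\in T_s}2^{L-l}$.

Choose the sets $T_s$ independently and uniformly, so that each $m_s$ is a uniform odd number below $2^L$. Fix a non-integral $\theta\in2^{-L}\mathbb Z$, with denominator $N$ in lowest terms. Modulo $1$, the number $m_s\theta$ is uniform on the $N/2$ odd multiples of $1/N$. The probability that its distance to $\mathbb Z$ is less than $\eta$ is zero if $\eta N\le1$, and at most $(\eta N+1)/(N/2)\le4\eta$ otherwise. The probability that this happens for at least $L$ indices $s$ is thus at most $(4\eta h)^L\le2^{-L}$. There are $2^L-1$ values of $\theta$ modulo $1$. We can therefore fix the sets $T_s$ so that each $\theta$ has at most $L-1$ such indices.

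Suppose that $x$ is $\eta$-critical. Then $\theta_L\notin\mathbb Z$, since otherwise all weights would be integers. Hence at least $h-L+1\ge\lambda+1$ pairs $\beta_s,\beta'_s$ have distance at least $\eta$ from $\mathbb Z$. Both members of such a pair exceed $-\eta$, so they are positive, and their sum is an integer. These pairs contribute at least $\lambda+1$ to the sum of the weights. The other weights contribute more than $-(n+1)\eta>-1$. This is impossible, as the weights sum to $\lambda$. Lemma 12 now gives $W_\lambda(X)\le8n^5$.

*Part 2.* Let $K=2L$, $h=n-6L-3\ge\lambda+1$, and $\eta=2^{-L}/(2n)$. Add the equations
$$x'_t=\beta'_t+S_{2L}\quad(t\in[3]),\qquad x_s=\beta_s+S_L\quad(s\in[h]).$$
The entries of $V^{-1}$ are at most $1$ in absolute value. For integral $x$, we have $\beta'_t\equiv\theta_{2L}$ and $\beta_s\equiv\theta_L$. The weights of the initial block sum to $3S_{2L}$ modulo $1$, which cancels against the three $\beta'_t$. Thus $\beta_0\equiv-h\theta_L$ is a multiple of $2^{-L}$.

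Suppose that $x$ is $\eta$-critical. Its smallest weight is not a multiple of $2^{-L}$, so it is congruent to $\theta_m$ for some $L<m\le2L$. Multiplying this weight by $2^{m-L}$ gives a number $\zeta\in(-\frac1{2n},0)$ with $\zeta\equiv\theta_L$. As a negative multiple of $2^{-L}$, it satisfies $\zeta<-\eta$. Each $\beta_s$ is congruent to $\zeta$ and exceeds $-\eta$, so $\beta_s\ge1+\zeta>1-\frac1{2n}$. All other weights exceed $-\frac1{2n}$. The weights therefore sum to more than $h-\frac{n+1}{2n}\ge\lambda$, a contradiction. Lemma 12 gives $W_\lambda(X)\le4n^52^L$. ∎

## 3. Worst-Case $\rho$-Values of Strong Formulations

We turn to (Q2) and allow real coefficients. Let $\chi(m)$ be the largest absolute value of an entry of $B^{-1}$, over all invertible $B\in\{\pm1\}^{m\times m}$. Alon and Vũ [1] proved that
$$\chi(m)\ge m^{m/2}2^{-(2+o(1))m},\qquad\text{and}\qquad\chi(m)\ge m^{m/2}2^{-(1+o(1))m}\ \text{ if $m$ is a power of two.}\tag{4}$$

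### 3.1. Knapsack Sets

The next lemma adapts the argument by which [1] passes from matrices to threshold gates. Large integral weights alone do not imply a large $\rho$-value, so we add two coordinates that force a small coefficient to be non-zero.

**Lemma 13.** *For $n\ge4$, there is a set $Y\subseteq\{0,1\}^n$ of $n$ points such that $\frac12\mathbf 1\notin\operatorname{conv}(Y)$ and every inequality that is valid for $Y$ and cuts off $\frac12\mathbf 1$ has $\rho$-value greater than $\chi(n-2)$.*

*Proof.* Let $m=n-2$, and let $B$ attain $\chi(m)$, with rows $b_1,\dots,b_m$. By permuting rows and columns and negating rows of $B$, we may assume that the first row $\pi$ of $B^{-1}$ is non-negative and that $\pi_m=\chi(m)$. Let $S\subseteq\{\pm1\}^n$ consist of
$$(b_1,-1,1),\qquad(-b_1,1,1),\qquad(b_1,1,-1),\qquad(b_k,-1,-1)\quad(2\le k\le m),$$
and put $Y=\{\frac12(\mathbf 1-v):v\in S\}$. A vector $c=(w,s,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$ is the normal of a valid inequality cutting off $\frac12\mathbf 1$ if and only if $c^\top v>0$ for all $v\in S$. One such vector is given by $s=t=1$ and $Bw=(1,3,\dots,3)^\top$.

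Let $c$ be any such vector. Adding the first three conditions in pairs shows that $s$, $t$, and $b_1^\top w$ are positive. The other conditions give $b_k^\top w>t$ for $k\ge2$. Hence $w_1=\sum_k\pi_kb_k^\top w>\chi(m)\,t>0$. ∎

**Theorem 14.** *Every non-empty $X\subseteq\{0,1\}^n$ satisfies $\rho_\lambda(X)\le W_\lambda(X)\le n^{n/2}2^{1-n}$ for all $\lambda$. Conversely, for $n\ge4$ there is a knapsack set $X\subseteq\{0,1\}^n$ such that*
$$\rho_\lambda(X)\ge\chi(n-2)\ge n^{n/2}2^{-(2+o(1))n}\qquad\text{for all }\lambda\ge2.$$
*If $n-2$ is a power of two, then $\rho_\lambda(X)=n^{n/2}2^{-(1+o(1))n}$ for this set and all $\lambda\geq2$.*

*Proof.* The upper bound is the classical bound for facets, see [11, Section 5]. Suppose first that $X$ is full-dimensional. After complementing variables, a given facet contains the origin. It then has a normal whose entries are, up to sign, $0/1$-determinants of order $n-1$. Hadamard's bound for such determinants is $n^{n/2}2^{1-n}$. If $X$ is not full-dimensional, repeatedly add a binary point outside the current affine hull. This makes $\operatorname{conv}(X)$ a face of a full-dimensional $0/1$-polytope. It is described by the facet inequalities of that polytope, some of them turned into equations.

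For the lower bound, take $Y$ from Lemma 13. The normals that strictly separate $\frac12\mathbf 1$ from $Y$ form a non-empty open cone, so one of them, say $a$, is integral and has no zero entry. Let
$$X=\Bigl\{x\in\{0,1\}^n:a^\top x\le\max_{y\in Y}a^\top y\Bigr\}.$$
Then $Y\subseteq X$ and $\frac12\mathbf 1\notin\operatorname{conv}(X)$, which implies $\rho_2(X)\ge\chi(n-2)$. Complementing the variables with $a_i<0$ turns $X$ into a knapsack set and preserves $\rho$-values. Lemma 2 and (4) complete the proof. ∎

### 3.2. A Jump at a Prescribed Refinement

In Theorem 14, the $\rho$-value jumps between $\lambda=1$ and $\lambda=2$. The jump can be moved to any other fixed value of $\lambda$. For this we use a variant of the probabilistic construction of perfect hash families, see [6].

**Theorem 15.** *For all sufficiently large $n$ and every integer $2\le\lambda\le\frac12\ln n$, there is $X\subseteq\{0,1\}^n$ with*
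$$W_{\lambda-1}(X)=1\qquad\text{and}\qquad\rho_\lambda(X)\ge n^{n/2}2^{-(2+o(1))n}.$$

*Proof.* Let $d=\lceil\lambda e^\lambda\ln(\lambda n)\rceil$ and $N=n-\lambda d$. Then $N=n-O(\sqrt n\log^3n)$, so $\chi(N-2)\ge n^{n/2}2^{-(2+o(1))n}$ by (4). Take $Y\subseteq\{0,1\}^N$ from Lemma 13, and let $\Omega=Y\times[\lambda]$. We need maps $h_1,\dots,h_d:\Omega\to[\lambda]$ with two properties:

- (a) Each $h_p(y,\cdot)$ is a permutation of $[\lambda]$.
- (b) On each $\lambda$-element subset of $\Omega$, some $h_p$ is injective.

Choose the permutations in (a) independently and uniformly. A fixed $h_p$ is injective on a fixed $\lambda$-set with probability at least $\lambda!/\lambda^\lambda\ge e^{-\lambda}$. There are fewer than $(\lambda n)^\lambda$ such sets, so (b) fails with probability less than $(\lambda n)^\lambda\exp(-de^{-\lambda})\le1$. Hence the maps exist.

For $\omega=(y,k)\in\Omega$, let $x^\omega=(y,z)$, where $z\in\{0,1\}^{[d]\times[\lambda]}$ has $z_{p,s}=1$ exactly if $h_p(\omega)=s$. Let $X=\{x^\omega:\omega\in\Omega\}$. By (a), the point $(y,\frac1\lambda\mathbf 1)$ lies in $\operatorname{conv}(X)$ if and only if $y\in\operatorname{conv}(Y)$. Substituting $z=\frac1\lambda\mathbf 1$ thus turns a $\frac1\lambda$-relaxation of $X$ into one of $Y$. Therefore
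$$\rho_\lambda(X)\ge\rho_\lambda(Y)\ge\rho_2(Y)\ge\chi(N-2).$$

Now let $\bar x=(\bar y,\bar z)\in\frac1{\lambda-1}\mathbb Z^n$ satisfy all valid inequalities with coefficients in $\{0,\pm1\}$. It remains to show that $\bar x\in\operatorname{conv}(X)$. We have $\bar z\ge0$ and $\sum_s\bar z_{p,s}=1$, so for each $p$ at most $\lambda-1$ entries $\bar z_{p,s}$ are positive. Let $\sigma$ be the sum of those variables $z_{p,s}$ that vanish at $\bar x$, and let $\Omega_0=\{\omega:\sigma(x^\omega)=0\}$. Every $h_p$ takes at most $\lambda-1$ values on $\Omega_0$, so (b) gives $|\Omega_0|\le\lambda-1$. Using (b) again, fix $p$ such that $h_p$ is injective on $\Omega_0$.

Let $\xi$ be the constant function $1$ or a variable that does not occur in $\sigma$, and consider the affine function
$$\varphi=\xi-\sum_{\omega\in\Omega_0}\xi(x^\omega)\,z_{p,h_p(\omega)}.$$
It vanishes at $x^\omega$ for $\omega\in\Omega_0$, and $|\varphi|\le1$ on $X$. Hence both inequalities $\pm\varphi\le\sigma$ are valid for $X$. Their coefficients lie in $\{0,\pm1\}$, because this holds for $\varphi$ and $\sigma$, and the two share no variable. It follows that $\varphi(\bar x)=0$. The variables in $\sigma$ vanish at $\bar x$ and at all $x^\omega$ with $\omega\in\Omega_0$. Altogether,
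$$\sum_{\omega\in\Omega_0}\bar z_{p,h_p(\omega)}=1\qquad\text{and}\qquad\bar x=\sum_{\omega\in\Omega_0}\bar z_{p,h_p(\omega)}\,x^\omega,$$
so $\bar x\in\operatorname{conv}(X)$. ∎

## 4. Conclusions and Outlook

For integral coefficients and full-dimensional sets, the answer to (Q1) has two thresholds. Up to $(\frac12-\varepsilon)n$, a relaxation may have polynomial coefficients although the facets have exponential ones. From $(\frac12+\varepsilon)n$ on, the two sizes are polynomially related, and from $n-1$ on they coincide. We have not determined the optimal exponent between $n/2$ and $2n/3$. For real coefficients, our bound depends on the chord parameter $\kappa$, and it would be interesting to know whether this dependence can be removed for knapsack sets or other monotone sets.

For (Q2), the worst-case $\rho$-value is $n^{n/2}2^{-\Theta(n)}$ for every $\lambda\ge2$, and a jump from $1$ to this order can occur in a single step at any fixed $\lambda\geq2$. For full-dimensional sets, Theorem 9 excludes such a jump from coefficients in $\{0,\pm1\}$ once $\lambda-1>n/2$. We leave open the largest $\lambda$ at which it can occur.
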